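\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rh}{\hat{\mathbf{R}}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\df}{df}

\begin{document}

\title{Sample Covariance Matrices Preserve the Log-Euclidean Geometry:
Exact Means, Sharp Distortion and Optimal Resolution}
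\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-Euclidean distance is usually evaluated by inserting sample covariance
matrices into its definition. This paper determines how much of the population
geometry survives that substitution, for finite dimension $M$, finite sample
size $N$ and arbitrary condition numbers. For circular Gaussian observations,
the mean of the distance is expressed exactly through the ranks of randomly
perturbed population eigenvalues. When $N>M$, the mean matrix logarithm never
shrinks a distance and never stretches it by more than a factor of two. The
best factor is found for every limiting ratio $M/N$. When $N<M$, the usual
extension of the logarithm to singular matrices can erase the eigenvectors from
the mean, whereas a ridge preserves a regularized geometry. In both regimes, a
combination of four plug-in distances detects differences at the optimal rate
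around each individual covariance matrix.
\end{abstract}

\section{Introduction}

Many methods for clustering and classification represent a set of observations
by its covariance matrix and then compare these matrices. A popular way of
doing so is the squared log-Euclidean distance \cite{arsigny},
\[
d_M=\frac1M\tr\big[(\log\R_1-\log\R_2)^2\big].
\]
The logarithm is attractive because it treats eigenvalues of very different
magnitudes on an equal footing. In practice $\R_1,\R_2$ are replaced by sample
covariance matrices (SCMs), which gives the plug-in distance $\hat d_M$. When
the sample size $N$ is comparable to the dimension $M$, this quantity is far
from $d_M$.

Pereira, Mestre and Gregoratti described the asymptotic behavior of plug-in
distances in \cite{pmg1}. Mestre and Pereira \cite{mp} then obtained the
deterministic equivalent of $\hat d_M$ in closed form. They covered singular
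SCMs by leaving the zero eigenvalues unchanged, while acknowledging that this
convention has no geometric justification. They also observed numerically that
deterministic equivalents need not be minimized at $\R_1=\R_2$. A second line
of work replaces the plug-in rule by consistent estimators, for functions of
$\R_1^{-1}\R_2$ \cite{couillet}, for the log-Euclidean distance \cite{pmg2} and
for one-sample spectral statistics \cite{deitmar}. The guarantees for $d_M$ in
\cite{pmg2} are asymptotic, assume a bounded condition number and require
$\limsup M/N<1$.

These results leave the basic question open: does the plug-in distance carry
the geometry of the population matrices at all? The question matters most for
widely spread spectra, which are the reason for taking logarithms and which the
above assumptions exclude. The objective of this paper is to answer it with no
assumption on the condition number. We obtain the exact mean of $\hat d_M$
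(Theorem~\ref{th:exact}) and use it to prove that, after an additive
correction, the geometry is preserved up to a sharp universal factor
(Theorem~\ref{th:dist}). We then treat the undersampled regime
(Theorem~\ref{th:under}) and show that the corrected distance has the best
possible resolution (Theorem~\ref{th:res}).

Several ingredients are borrowed. Determinantal expressions for the mean
log-determinant of a complex Wishart matrix appear in \cite{lozano,forrester},
and related matrix averages in \cite{marzetta}. Our starting point is the
classical formula \cite{gn} behind such expressions. The random ranking that we
extract from it is the Pareto sampling scheme of Ros\'en \cite{rosen}; we have
not seen it connected to SCMs before. The bias of the SCM in the
affine-invariant geometry was studied by Smith \cite{smith}. Removing a variance
term with independent samples is the idea behind \cite{lichen,szekely}. Our
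lower bound adapts the rank-one prior of Cai and Ma \cite{caima}, who found the
optimal testing rate around the identity matrix.

\section{Statistical model and corrected distance}

We make the following assumptions.

\noindent\textbf{(As1)} Each SCM has the form $\Rh=N^{-1}\Y\Y^H$ with
$\Y=\R^{1/2}\X$, where $\X$ is $M\times N$ with independent standard circular
complex Gaussian entries. Different SCMs are independent.

\noindent\textbf{(As2)} The matrix $\R$ is positive definite and otherwise
arbitrary. Its eigenvalues, repeated according to multiplicity, are
$\gamma_k=e^{h_k}$, $k=1,\dots,M$.

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $C$ denotes
a constant that may change from line to line. For $t\ge0$ define
\[
\Th_{N,t}(\R)=\E\log(\Rh+t\Id),\qquad \Th_N=\Th_{N,0},\qquad
\rho_t=\|\log(\R_1+t\Id)-\log(\R_2+t\Id)\|,
\]
with the convention $\log 0=0$ of \cite{mp}. Thus $\rho_0^2=Md_M$. Matrix
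entries always refer to an eigenbasis of $\R$. In that basis the law of $\Rh$
is invariant under conjugation by diagonal unitary matrices, so
$\Th_{N,t}(\R)$ is diagonal.

If the two SCMs have $N_1$ and $N_2$ samples, independence gives
\begin{equation}\label{eq:mean}
\E\hat d_M=\alpha_{N_1}(\R_1)-\frac2M\tr[\Th_{N_1}(\R_1)\Th_{N_2}(\R_2)]
+\alpha_{N_2}(\R_2),\qquad \alpha_N(\R)=\frac1M\E\tr\log^2\Rh .
\end{equation}
Hence $M\E\hat d_M$ is the squared distance between the two means plus the
total variances of the two logarithms. The variances are easily removed. Take
two SCMs $\Rh_j,\Rh_j'$ of $N$ samples from each population, let
$\A_j=\log(\Rh_j+t\Id)$ and $\A_j'=\log(\Rh_j'+t\Id)$, and define the
\emph{corrected distance}
\begin{align}
\tilde d_{M,t}&=\frac1{2M}\Big(\|\A_1-\A_2'\|^2+\|\A_2-\A_1'\|^2
-\|\A_1-\A_1'\|^2-\|\A_2-\A_2'\|^2\Big)\nonumber\\
&=\frac1M\tr[(\A_1-\A_2)(\A_1'-\A_2')].\label{eq:corr}
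\end{align}
Its mean is $M^{-1}\|\Th_{N,t}(\R_1)-\Th_{N,t}(\R_2)\|^2$. The problem is
therefore to understand the map $\Th_{N,t}$.

\section{A closed form expression for $\E\hat d_M$}

Let $L,L_1,\dots,L_M$ be independent logistic variables, with distribution
function $\sigma(u)=(1+e^{-u})^{-1}$. Perturb the eigenvalues and rank them:
\[
s_k=\gamma_ke^{L_k},\qquad n_k=N-\#\{l:s_l>s_k\}.
\]
Let $G_n$ be a Gamma variable of shape $n$ and unit scale, independent of the
$L_k$, with $G_n=0$ for $n\le0$. Let $\psi$ be the digamma function.

\begin{theorem}\label{th:exact}
For all $M,N\ge1$ and $t>0$,
\begin{equation}\label{eq:law}
\E\big[\Rh(\Rh+t\Id)^{-1}\big]_{kk}=\Pb(s_kG_{n_k}>Nt).
\end{equation}
Consequently, with $\xi_k=\log s_k+\psi(n_k)-\log N$ when $n_k\ge1$, the
quantities in \eqref{eq:mean} are
\[
[\Th_N(\R)]_{kk}=\E\big[\xi_k\one_{n_k\ge1}\big],\qquad
\alpha_N(\R)=\frac1M\sum_{k=1}^M
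\E\Big[\Big(\xi_k^2+\psi'(n_k)-\frac{\pi^2}3\Big)\one_{n_k\ge1}\Big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. For $N\ge M$ the diagonal entries of
$\Th_N$ become
\begin{equation}\label{eq:beta}
\beta_k=\log\gamma_k+\E\psi(n_k)-\log N .
\end{equation}
The bias of each log-eigenvalue is thus an average function of its rank.

For comparison, let $\bar\Th_N(\R)$ be the deterministic equivalent of
$\log\Rh$ computed in \cite{mp}. For $N>M$ its diagonal entries can be written
as (see Appendix~\ref{app:exact})
\begin{equation}\label{eq:betabar}
\bar\beta_k=\log\gamma_k+
\E\log\Big(N-\sum_{l=1}^M\frac{\gamma_l}{\gamma_l+s_k}\Big)-\log N .
\end{equation}
Up to the term $l=k$, this replaces the rank in \eqref{eq:beta} by its
conditional mean and $\psi$ by the logarithm.

\section{Distortion in the oversampled regime}

For $0<c<1$ define
\[
\kappa(c)=1+\frac{\sinh x-x}{\cosh x-1},\qquad x=-\tfrac12\log(1-c),
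\]
and set $\kappa(1)=2$. This function increases from $1$ to $2$. Let
$\kappa_{M,N}=\kappa(M/(N-2))$ for $N\ge M+2$, and let $\kappa_{M,M+1}=2$.

\begin{theorem}\label{th:dist}
Let $N>M$. For all positive definite $\R_1,\R_2$,
\begin{align}
\rho_0&\le\|\Th_N(\R_1)-\Th_N(\R_2)\|\le\kappa_{M,N}\,\rho_0\le2\rho_0,
\label{eq:bilip}\\
\rho_0&\le\|\bar\Th_N(\R_1)-\bar\Th_N(\R_2)\|\le\kappa(M/N)\,\rho_0.
\label{eq:bilipbar}
\end{align}
The lower bounds are attained when $\R_2$ is a multiple of $\R_1$. If
$M\to\infty$ and $M/N\to c\in(0,1]$, the smallest valid upper constant
converges to $\kappa(c)$ in both lines.
\end{theorem}

The proof is in Appendix~\ref{app:dist}. In terms of the corrected distance,
\[
d_M\le\E\tilde d_{M,0}\le\kappa_{M,N}^2\,d_M .
\]
Inequality \eqref{eq:bilipbar} is deterministic. It therefore applies to
non-Gaussian data whenever the deterministic equivalent of \cite{pmg1,mp} is
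valid, since the four terms in \eqref{eq:corr} are plug-in distances between
independent SCMs.

The correction cannot be omitted. The misplaced minimum observed in \cite{mp}
occurs at every covariance matrix except the multiples of the identity.

\begin{corollary}\label{cor:min}
Let $N_1=N_2>M$, let $\R_1$ not be a multiple of $\Id$, and let
$\R_2=\R_1^{\,p}$. Then $\partial_p\E\hat d_M<0$ at $p=1$.
\end{corollary}

On average, a slightly more ill-conditioned matrix looks closer to $\R_1$ than
$\R_1$ itself.

\begin{remark}\label{rem:real}
For real Gaussian observations and $N>M+1$, the lower bound in \eqref{eq:bilip}
remains valid, and the upper bound holds with the constant $\sqrt{N/(N-M-1)}$.
This is also proved in Appendix~\ref{app:dist}.
\end{remark}

\section{The undersampled regime}

Define $p_k=\gamma_k/(\gamma_k+t)$ and the effective dimension
$\df_t(\R)=\sum_kp_k$.

\begin{theorem}\label{th:under}
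(a) Let $N<M$ and let $\R_0$ have exactly two distinct eigenvalues. There exist
$a,\gamma>0$ such that
\[
\Th_N(a\mathbf U\R_0\mathbf U^H)=\Th_N(\gamma\Id)
\quad\text{for every unitary }\mathbf U .
\]

(b) For all $M,N\ge1$ and $t>0$, the map $\Th_{N,t}$ is injective.

(c) There are absolute constants $\theta,C>0$ with the following property. If
$t>0$, $1\le D\le\theta N$ and $\df_t(\R_j)\le D$ for $j=1,2$, then
\[
\kappa_*^{-1}\rho_t\le\|\Th_{N,t}(\R_1)-\Th_{N,t}(\R_2)\|\le\kappa_*\rho_t,
\qquad \kappa_*=1+C\frac{\sqrt{MD}}N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:under}. Part (a) shows that the convention
$\log0=0$ is unsafe. By \eqref{eq:mean}, any two-level covariance can be
expressed in units in which its mean plug-in distance to every other matrix is
independent of its eigenvectors.

Part (c) gives a replacement whose distortion is bounded whenever $M/N$ is
bounded. The choice $t\ge\max_j\tr\R_j/(\theta N)$ is admissible for
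$N\ge1/\theta$. Much smaller ridges are admissible when a few eigenvalues
dominate, because each eigenvalue contributes at most one to $\df_t$.

\section{Resolution of the corrected distance}

It remains to find how small a distance can be detected. Group the eigenvalues
by order of magnitude and define
\[
\mathcal C_i=\{k:i\le\log(\gamma_k+t)<i+1\},\qquad
m_i=\sum_{k\in\mathcal C_i}p_k^2,\qquad
\mathcal D_t(\R)=1+\sum_{i\in\mathbb Z}m_i^2 .
\]
For $t=0$, the sum counts the ordered pairs of eigenvalues in a common group,
and it ranges from $M$ to $M^2$.

\begin{theorem}\label{th:res}
Fix $\bar c\ge1$. There are an absolute constant $N_0$ and a constant
$C=C(\bar c)$ such that the following holds for $N\ge N_0$, $M\le\bar cN$ and
$\mathcal D=\mathcal D_t(\R_1)$.

(a) Suppose that either $t=0$ and $N\ge2M$, or $t>0$ and
$\df_t(\R_j)\le\theta N$ for $j=1,2$. Then
\[
\frac{\rho_t^2}C\le\E[M\tilde d_{M,t}]\le C\rho_t^2,\qquad
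\Var(M\tilde d_{M,t})\le
C\Big(\frac{\mathcal D}{N^2}+\frac{\rho_t^2}N+\frac{\rho_t^4}{N^2}\Big).
\]

(b) Let $0\le t\le\|\R_1\|_\op$. There is a finite set of matrices $\R_2$, each
satisfying $\R_1/2\preceq\R_2\preceq3\R_1/2$ and
$\rho_t^2\ge\sqrt{\mathcal D}/(CN)$, with the following property. Every test of
$\R_2=\R_1$ against this set, based on $2N$ samples from each population, has
false alarm probability plus largest miss probability at least $1/2$. This
holds even if $\R_1$ is known.
\end{theorem}

The proof is in Appendix~\ref{app:res}. By (a), $M\tilde d_{M,t}$ is
$O_{\Pb}(\sqrt{\mathcal D}/N)$ when $\R_1=\R_2$. Moreover,
$\tilde d_{M,t}/\E\tilde d_{M,t}\to1$ in probability when $N\to\infty$ and
$\rho_t^2\gg\sqrt{\mathcal D}/N$. By (b), no procedure improves on this scale.
A single statistic, which does not involve $\mathcal D$, therefore has the
optimal resolution around each admissible $\R_1$.

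\section{Numerical evaluation}

The following values are obtained from the expression for $\kappa$. The last
row is the worst limiting value of $\E\tilde d_{M,0}/d_M$ over all pairs of
covariance matrices.
\[
\begin{array}{c|ccccccc}
M/N&0.1&0.25&0.5&0.75&0.9&0.99&1\\\hline
\kappa&1.018&1.048&1.115&1.227&1.368&1.654&2\\
\kappa^2&1.035&1.098&1.243&1.507&1.870&2.735&4
\end{array}
\]
With two samples per dimension in each SCM, distances are asymptotically
stretched by less than $12\%$, whatever the condition numbers. In contrast,
\cite[Fig.~1]{mp} reports an uncorrected value of about $0.81$ for identical
covariances with $N_1=2M$ and $N_2=8M$.

The resolution depends strongly on the spectrum. For $\R_1=\Id$ and $t=0$ we
have $\mathcal D=M^2+1$, which recovers the rate $M/N$ of \cite{caima}. For
$\gamma_k=e^{-k}$ we have $\mathcal D=M+1$, and the rate improves to
$\sqrt M/N$.

\section{Conclusions}

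Once an additive term is removed, oversampled SCMs reproduce the log-Euclidean
geometry within an explicit and asymptotically sharp factor, uniformly over all
covariance matrices. Undersampled SCMs reproduce a regularized geometry if a
ridge is used. In both cases the resolution is optimal up to constants.

The corrected distance keeps a bounded multiplicative bias, so it does not
replace the consistent estimator of \cite{pmg2} where the latter applies. The
exact formula and the finite-sample factor two are proved here only for
circular Gaussian observations.

\appendices

\section{Derivation of the exact mean}\label{app:exact}

Assume first that $N\le M$ and that the $\gamma_l$ are distinct. Let
$\mathbf V$ be a uniformly distributed $M\times N$ matrix with orthonormal
columns. The Gelfand--Naimark formula \cite{gn} states that, for $z$ near zero,
\[
\E\det(\mathbf V^H\R\mathbf V)^z=C_{M,N}(z)\,
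\frac{\det\big[\gamma_l^{\,i+z\one_{i\ge M-N}}\big]}{\det[\gamma_l^{\,i}]},
\qquad 0\le i\le M-1,\quad 1\le l\le M,
\]
where $C_{M,N}$ is analytic, does not depend on $\R$, and equals one at zero.
The polar decomposition of $\X$ shows that $\det(\Y^H\Y)$ is distributed as
$\det(\mathbf V^H\R\mathbf V)\det(\X^H\X)$, with independent factors.

Let $c_i[\varphi]$ be the coefficient of $x^i$ in the polynomial of degree less
than $M$ that interpolates $\varphi$ at the $\gamma_l$. Differentiating at
$z=0$ and using Cramer's rule, we obtain
\begin{equation}\label{eq:logdet}
\E\log\det(\Y^H\Y)=\mathrm{const}+\sum_{i=M-N}^{M-1}c_i[x^i\log x].
\end{equation}

Fix $s>0$ and let $B=\#\{l:s_l\le s\}$. This is a sum of independent Bernoulli
variables with means $s/(\gamma_l+s)$, so that
\[
\prod_l\frac{\gamma_l-x}{\gamma_l+s}=\E(-x/s)^B .
\]
It follows that
\[
\frac s{x+s}\Big(x^i-(-s)^i\,\E(-x/s)^B\Big)
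\]
is a polynomial of degree less than $M$, since the bracket vanishes at $x=-s$.
It agrees with $x^is/(x+s)$ at every $\gamma_l$. Expanding
$s/(x+s)=\sum_{n\ge0}(-x/s)^n$ gives
\[
c_i\Big[\frac{x^is}{x+s}\Big]=1-\Pb(B\le i)=\Pb(s_{(i+1)}\le s),
\]
where $s_{(1)}<\dots<s_{(M)}$ are the ordered $s_l$. Since
\[
\log x=\int_0^\infty\Big(\one_{s>1}-\frac s{x+s}\Big)\frac{ds}s,
\]
we conclude that $c_i[x^i\log x]=\E\log s_{(i+1)}$.

Up to a constant, \eqref{eq:logdet} is therefore the expected sum of the $N$
largest $\log s_l$. By continuity this remains true with repeated eigenvalues.
We now differentiate with respect to $h_k$. On both sides the derivative under
the expectation lies in $[0,1]$, and we find
\begin{equation}\label{eq:proj}
\E\big[\Y(\Y^H\Y)^{-1}\Y^H\big]_{kk}
=\Pb(s_k\text{ is among the $N$ largest }s_l).
\end{equation}

Now let $M,N$ be arbitrary. Append to $\R$ a large number $n$ of eigenvalues
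equal to $Nt/n$, and apply \eqref{eq:proj} to the enlarged matrix. The new rows
add to $\Y^H\Y$ a term that converges to $Nt\Id$ as $n\to\infty$. By bounded
convergence, the left side tends to
\[
\E\big[\Y(\Y^H\Y+Nt\Id)^{-1}\Y^H\big]_{kk}=\E\big[\Rh(\Rh+t\Id)^{-1}\big]_{kk}.
\]
Given $s_1,\dots,s_M$, the number of new perturbed eigenvalues above $s_k$
converges in law to a Poisson variable of mean $Nt/s_k$. The probability that
this variable is at most $n_k-1$ equals the probability that $G_{n_k}>Nt/s_k$.
This proves \eqref{eq:law}.

Let $\lambda$ be independent of $L$, with distribution
$\Pb(\lambda\in\mathcal B)=\E[\one_{\mathcal B}(\Rh)]_{kk}$. Since
$\Pb(xe^L>t)=x/(x+t)$ for $x\ge0$, identity \eqref{eq:law} says that
\[
\lambda e^L\quad\text{and}\quad s_kG_{n_k}/N\quad\text{have the same law.}
\]
Take the first two moments of the logarithm on the event where these variables
are positive. The remaining formulas of Theorem~\ref{th:exact} follow from
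$\E L=0$, $\E L^2=\pi^2/3$, $\E\log G_n=\psi(n)$ and $\Var\log G_n=\psi'(n)$.

Finally, let $N>M$. By the definition in \cite{mp},
$\bar\beta_k=\E\log\bar\lambda$, where the law of $\bar\lambda$ has Stieltjes
transform $\omega/(z(\gamma_k-\omega))$ and
\[
z=\omega\Big(1-\frac1N\sum_l\frac{\gamma_l}{\gamma_l-\omega}\Big).
\]
For $z=-t<0$ we have $\omega=-s<0$, where
$t=T(s):=s\big(1-N^{-1}\sum_l\gamma_l/(\gamma_l+s)\big)$. The function $T$ is an
increasing bijection of $(0,\infty)$, and hence
\[
\Pb(\bar\lambda e^L>t)=\E\frac{\bar\lambda}{\bar\lambda+t}
=\frac{\gamma_k}{\gamma_k+s}=\Pb(T(s_k)>t).
\]
Thus $\bar\beta_k=\E\log T(s_k)$, which is \eqref{eq:betabar}.

\section{Derivation of the distortion bounds}\label{app:dist}

We first reduce to commuting matrices, using the argument of Hoffman and
Wielandt \cite{hw}.

\begin{lemma}\label{lem:hw}
Let $f$ be a permutation-equivariant map of real $M$-vectors, and define
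$F(\mathbf U\diag(x)\mathbf U^H)=\mathbf U\diag(f(x))\mathbf U^H$. Let
$\A,\mathbf B$ be Hermitian with eigenvalue vectors $x,y$. The triple
\[
\big(\|\A-\mathbf B\|^2,\ \|F(\A)-F(\mathbf B)\|^2,\
\tr[(\A-\mathbf B)(F(\A)-F(\mathbf B))]\big)
\]
is a convex combination of the corresponding triples for the pairs
$\diag(x),\diag(y_\pi)$, where $\pi$ ranges over permutations.
\end{lemma}

\begin{proof}
Let $u_k,v_l$ be the eigenvectors of $\A,\mathbf B$. Then
$\|\A-\mathbf B\|^2=\sum_{k,l}|u_k^Hv_l|^2(x_k-y_l)^2$, and the other two
quantities have analogous expansions with the same weights. These weights form
a doubly stochastic matrix, which by Birkhoff's theorem is a convex combination
of permutation matrices.
\end{proof}

It now suffices to prove that the Jacobian of $h\mapsto\beta$ is symmetric with
eigenvalues in $[1,\kappa_{M,N}]$, and similarly for $\bar\beta$. Indeed, these
properties pass to the average of the Jacobian along a segment.

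\subsection{The Jacobians}

Put $\nu=N-M$ and $q_k(u)=\sigma(u-h_k)$, so that $q_k'=q_k(1-q_k)$ and
$\int q_k'\,du=1$. For symmetric weights $w_{kl}\ge0$, define the graph
Laplacian $\mathcal L[w]$ by
\[
\delta^T\mathcal L[w]\delta=\sum_{k<l}w_{kl}(\delta_k-\delta_l)^2 .
\]
Let $\mathcal A_u=\{m:\log s_m\le u\}$. Equation \eqref{eq:beta} reads
\[
\beta_k=h_k-\log N+
\int q_k'(u)\,\E\psi\big(\nu+1+|\mathcal A_u\setminus\{k\}|\big)\,du .
\]
For $l\ne k$ the expectation is affine in $q_l$. We also have
$\psi(x+1)-\psi(x)=1/x$ and $\partial q_l/\partial h_l=-q_l'$. Adding a constant
to all the $h_l$ adds the same constant to $\beta_k$, which determines the
diagonal of the Jacobian. Therefore the Jacobian is
\begin{equation}\label{eq:w}
\J=\Id+\mathcal L[w],\qquad
w_{kl}=\int q_k'q_l'\;\E\frac1{\nu+1+|\mathcal A_u\setminus\{k,l\}|}\,du>0 .
\end{equation}
In the same way, \eqref{eq:betabar} has Jacobian
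\[
\bar\J=\Id+\mathcal L[\bar w^{(\nu)}],\qquad
\bar w^{(\nu)}_{kl}=\int\frac{q_k'q_l'}{\nu+\sum_mq_m}\,du .
\]
Both matrices dominate $\Id$. This proves the lower bounds and their equality
case.

\subsection{The factor two}

Put $b_k=1-q_k$. By independence, the integrand in \eqref{eq:w} equals
\[
b_kb_l\,\E\frac{\one_{k,l\in\mathcal A_u}}{\nu-1+|\mathcal A_u|}.
\]
For any set $\mathcal A$,
\[
\sum_{\substack{k<l\\k,l\in\mathcal A}}b_kb_l(\delta_k-\delta_l)^2
\le\Big(\sum_{k\in\mathcal A}b_k\Big)\sum_{k\in\mathcal A}b_k\delta_k^2
\le|\mathcal A|\sum_{k\in\mathcal A}b_k\delta_k^2 .
\]
Since $\nu\ge1$, it follows that
$\delta^T\mathcal L[w]\delta\le\int\sum_kq_kb_k\delta_k^2\,du=\|\delta\|^2$.
Thus $\J\preceq2\Id$.

\subsection{The sharp factor}

Including its diagonal, $\bar w^{(\nu)}$ is a Gram matrix and hence positive
semidefinite. The Laplacian is the diagonal matrix of row sums minus this Gram
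matrix. Its largest eigenvalue is therefore at most the largest of the row sums
\begin{equation}\label{eq:row}
\sum_l\bar w^{(\nu)}_{kl}
=\int q_k'(u)\,\frac d{du}\log\Big(\nu+\sum_mq_m(u)\Big)du .
\end{equation}
Let $g_1<\dots<g_r$ be the distinct eigenvalues of $\R$. With $s=e^u$,
\[
\nu+\sum_m\frac s{\gamma_m+s}=N\prod_{i=1}^r\frac{s+\mu_i}{s+g_i},
\qquad 0<\mu_1<g_1<\mu_2<\dots<\mu_r<g_r .
\]
The interlacing holds because the left side increases between consecutive
poles and is positive at zero. The $\mu_i$ are the positive roots that appear
in the closed form of \cite{mp}.

Let $\mathcal E=\bigcup_i(\log\mu_i,\log g_i)$. The logarithmic derivative in
\eqref{eq:row} equals $\int_{\mathcal E}\sigma'(u-v)\,dv$. Setting $s=0$ in the
factorization shows that $\mathcal E$ has length $\ell=\log(N/\nu)$. Hence
\eqref{eq:row} equals $\Pb(h_k+L_1-L_2\in\mathcal E)$.

The density of $L_1-L_2$ is symmetric and unimodal, being a convolution of
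symmetric log-concave densities. Among sets of length $\ell$, a centered
interval therefore has the largest probability. Direct integration gives
\[
\Pb(L_1-L_2\le x)=\frac{e^x(e^x-1-x)}{(e^x-1)^2},\qquad
\Pb(|L_1-L_2|\le x)=\frac{\sinh x-x}{\cosh x-1}.
\]
Taking $x=\ell/2$, we obtain
$\mathcal L[\bar w^{(\nu)}]\preceq(\kappa(M/N)-1)\Id$. This proves
\eqref{eq:bilipbar}.

To pass to finite samples, let $B$ be any sum of independent Bernoulli
variables. For $0\le x\le1$ we have $x^\nu\le e^{-\nu(1-x)}$ and
$\E x^B\le e^{-(1-x)\E B}$, so
\[
\E\frac1{\nu+1+B}=\int_0^1x^\nu\,\E x^B\,dx\le\frac1{\nu+\E B}.
\]
For $B=|\mathcal A_u\setminus\{k,l\}|$ we have $\E B\ge\sum_mq_m-2$. Therefore
$w_{kl}\le\bar w_{kl}^{(\nu-2)}$ when $\nu\ge3$. A Laplacian increases with its
weights, so the preceding bound, with $N-2$ in place of $N$, gives
\eqref{eq:bilip}. The cases $\nu=1,2$ are covered by the factor two.

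For sharpness, take $h=(a,0,\dots,0)$. By Jensen's inequality for $\J$, and
directly for $\bar\J$, both $J_{11}-1$ and $\bar J_{11}-1$ are at least
\[
\int\sigma'(u-a)\,\frac{(M-1)\sigma'(u)}{\nu+1+M\sigma(u)}\,du .
\]
If $M/N\to c<1$, the fraction converges to $\sigma(u+\ell)-\sigma(u)$, with
$\ell=-\log(1-c)$. For $a=-\ell/2$, Fatou's lemma gives the lower limit
$\Pb(|L_1-L_2|\le\ell/2)=\kappa(c)-1$. If $c=1$, the fraction converges to
$1-\sigma(u)$, and we let $a\to-\infty$ afterwards. Small perturbations of
$h_1$ thus attain the constant in the limit, which completes the proof of
Theorem~\ref{th:dist}.

\subsection{Proof of Corollary \ref{cor:min}}

Since $\partial\Rh/\partial h_k=(e_ke_k^T\Rh+\Rh e_ke_k^T)/2$, we have
$\partial_{h_k}\tr\log^2\Rh=2[\log\Rh]_{kk}$. Thus the gradient of $M\alpha_N$
is $2\beta$. By \eqref{eq:mean} and \eqref{eq:w},
\[
M\,\partial_p\E\hat d_M\big|_{p=1}=2\beta^Th-2\beta^T\J h
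=-2\sum_{k<l}w_{kl}(\beta_k-\beta_l)(h_k-h_l).
\]
The bound $\J\succeq\Id$ gives
$(\beta(h)-\beta(h'))^T(h-h')\ge\|h-h'\|^2$. Choosing for $h'$ the vector $h$
with entries $k,l$ exchanged yields
$(\beta_k-\beta_l)(h_k-h_l)\ge(h_k-h_l)^2$. All weights are positive, so the
derivative is negative.

\subsection{Proof of Remark \ref{rem:real}}

In both the real and the complex case, let
\[
\mathbf P(\tau)=\Rh(\Rh+\tau\Id)^{-1}=\Y(\Y^H\Y+N\tau\Id)^{-1}\Y^H .
\]
Differentiating the last expression gives
\begin{equation}\label{eq:dP}
\partial P_{kk}/\partial h_l=-|P_{kl}|^2,\qquad l\ne k .
\end{equation}
Since $[\log\Rh]_{kk}=\int_0^\infty(P_{kk}(\tau)-\one_{\tau<1})\,d\tau/\tau$,
the real Jacobian is again the identity plus a Laplacian. The lower bound
follows.

For the upper bound, the real Wishart density is $e^{-V}$, where the Hessian of
$V$ at $\mathbf S$ is the quadratic form
$\mathbf E\mapsto\frac{N-M-1}2\tr[(\mathbf S^{-1}\mathbf E)^2]$. The
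Brascamp--Lieb inequality \cite{bl},
$\Var f\le\E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$, becomes
\[
\Var f\le\frac2{N-M-1}\,\E\|\mathbf S^{1/2}(\nabla f)\mathbf S^{1/2}\|^2 .
\]
For $f(\mathbf S)=\tr[\A\log\mathbf S]$ with $\A$ Hermitian,
\begin{equation}\label{eq:emi}
\|\mathbf S^{1/2}(\nabla f)\mathbf S^{1/2}\|\le\|\A\|.
\end{equation}
Indeed, in an eigenbasis of $\mathbf S$ each entry of $\A$ is multiplied by
$\sqrt{\lambda_i\lambda_j}\log(\lambda_i/\lambda_j)/(\lambda_i-\lambda_j)\le1$.

Take $\A=\diag(\delta)$, and let $\mathbf x_k$ be the rows of $\X$. Then
$\delta^T\J\delta$ is the covariance of $f(\Rh)$ with the score
$\frac12\sum_k\delta_k(\|\mathbf x_k\|^2-N)$, whose variance is
$N\|\delta\|^2/2$. The Cauchy--Schwarz inequality gives the stated constant.

\section{Derivation of the undersampled bounds}\label{app:under}

Write $\mathbf Q(\tau)=(\Rh+\tau\Id)^{-1}$.

\begin{lemma}\label{lem:var}
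There are absolute constants $N_0,C$ with the following property. Let
$N\ge N_0$ and $\tau>0$, and suppose that $\df_\tau(\R)\le N/4$ or $M\le N/2$.
Then, for all $k,l$ and all Hermitian $\A$,
\[
\Var Q_{kl}(\tau)\le\frac CN\,
\frac{\gamma_k\gamma_l}{(\gamma_k+\tau)^2(\gamma_l+\tau)^2},\qquad
\Var\tr[\A\log(\Rh+\tau\Id)]\le\frac CN\|\A\|^2 .
\]
\end{lemma}

\begin{proof}
Put $d_k=\gamma_k/(\gamma_k+\tau)$, $\mathbf D=\diag(d_k)$,
$\Z=\mathbf D^{1/2}\X/\sqrt N$ and
\[
\T=(\R+\tau\Id)^{-1/2}(\Rh+\tau\Id)(\R+\tau\Id)^{-1/2}=\Z\Z^H+\Id-\mathbf D .
\]
Since $\mathbf D\preceq\Id$ and $\tr\mathbf D\le N$, each moment of
$\|\Z\|_\op$ is bounded by an absolute constant.

We first bound $\T^{-1}$. Split a vector as $v=(v_1,v_2)$ according to whether
$d_k>1/2$ or not. The first block has at most $N/2$ coordinates. From
$v^H\T v\ge\|\Z^Hv\|^2+\|v_2\|^2/2$ we obtain
\[
\|v_2\|^2\le2v^H\T v,\qquad
\|\Z_1^Hv_1\|^2\le(1+\sqrt2\|\Z\|_\op)^2\,v^H\T v .
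\]
It follows that
\[
\|\T^{-1}\|_\op\le2+\frac{2(1+\sqrt2\|\Z\|_\op)^2}{\lambda_{\min}(\X_1\X_1^H/N)}.
\]
For a Gaussian matrix with at most $N/2$ rows, each fixed negative moment of
this smallest eigenvalue is bounded for large $N$ \cite{chen}. We choose $N_0$
so that $\E\|\T^{-1}\|_\op^8\le C$.

The gradient of $[\T^{-1}]_{kl}$ with respect to $\X$ has norm at most
\[
\frac C{\sqrt N}\Big(\|\mathbf D^{1/2}\T^{-1}e_k\|\,\|\Z^H\T^{-1}e_l\|
+\|\Z^H\T^{-1}e_k\|\,\|\mathbf D^{1/2}\T^{-1}e_l\|\Big).
\]
With $\chi_k=\|\mathbf x_k\|/\sqrt N$, we have
\[
\T^{-1}e_k=e_k-\T^{-1}(\T-\Id)e_k,\qquad
\|(\T-\Id)e_k\|\le\sqrt{d_k}\,(\|\Z\|_\op\chi_k+1).
\]
Moreover, $\|\mathbf D^{1/2}e_k\|=\sqrt{d_k}$ and
$\|\Z^He_k\|=\sqrt{d_k}\chi_k$. Both $\|\mathbf D^{1/2}\T^{-1}e_k\|$ and
$\|\Z^H\T^{-1}e_k\|$ therefore have fourth moment at most $Cd_k^2$. The Gaussian
Poincar\'e inequality gives $\Var[\T^{-1}]_{kl}\le Cd_kd_l/N$, which is the
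first claim after rescaling.

For the second claim, put $\mathbf S=\Rh+\tau\Id$ and
$f(\mathbf S)=\tr[\A\log\mathbf S]$. The gradient with respect to $\X$ has norm
at most $CN^{-1/2}\|\R^{1/2}(\nabla f)\Rh^{1/2}\|$. Since
$\R\preceq\|\T^{-1}\|_\op\mathbf S$ and $\Rh\preceq\mathbf S$, inequality
\eqref{eq:emi} bounds this by $CN^{-1/2}\|\T^{-1}\|_\op^{1/2}\|\A\|$. Another
application of the Poincar\'e inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:under}(a)}

By Theorem~\ref{th:exact},
\[
\Th_N(a\R_0)=\Th_N(\R_0)+(\log a)\diag\big(\Pb(n_k\ge1)\big).
\]
For $N<M$, the probability $\Pb(n_k\ge1)$ increases strictly with $h_k$ and
decreases with every other $h_l$. Exchanging two coordinates shows that it takes
different values on the two eigenspaces of $\R_0$. Each matrix on the right is
scalar on these eigenspaces, so some $a$ makes $\Th_N(a\R_0)$ a multiple of
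$\Id$. Unitary conjugation leaves this multiple unchanged. Finally,
$\Th_N(\gamma\Id)=\Th_N(\Id)+(N/M)(\log\gamma)\Id$ takes every real scalar
value.

\subsection{Proof of Theorem \ref{th:under}(b)}

The diagonal entries of $\Th_{N,t}$ are
$\beta^t_k=\log t+\int_t^\infty\E P_{kk}(\tau)\,d\tau/\tau$. Adding a constant
to all the $h_l$ changes $\beta_k^t$ at rate $a_k=\E P_{kk}(t)>0$. By
\eqref{eq:dP}, the Jacobian with respect to $h$ is
\begin{equation}\label{eq:Jt}
\diag(a_k)+\mathcal L[w^t],\qquad
w^t_{kl}=\int_t^\infty\E|P_{kl}(\tau)|^2\,\frac{d\tau}\tau .
\end{equation}
This matrix is positive definite, so $h\mapsto\beta^t$ is strictly monotone.
Lemma~\ref{lem:hw} then gives
\[
\tr[(\log\R_1-\log\R_2)(\Th_{N,t}(\R_1)-\Th_{N,t}(\R_2))]>0
\]
whenever $\R_1\ne\R_2$.

\subsection{Proof of Theorem \ref{th:under}(c)}

We may assume $D\le M$. We take $\theta\le\min(1/8,1/N_0)$, and first bound the
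terms of \eqref{eq:Jt} when $\df_t(\R)\le N/4$.

For $k\ne l$, the entry $P_{kl}=-\tau Q_{kl}$ has mean zero. For $\tau\ge t$ we
have $\tau\gamma_l/(\gamma_l+\tau)^2\le p_l$. Lemma~\ref{lem:var} thus gives
\begin{equation}\label{eq:wt}
w_{kl}^t\le\frac CN\,p_l\int_t^\infty\frac{\gamma_k\,d\tau}{(\gamma_k+\tau)^2}
=\frac CN\,p_kp_l .
\end{equation}

Next, let $\mathbf W=\sum_{l\ne k}\gamma_l\mathbf x_l^H\mathbf x_l$. The rank-one
update formula gives $P_{kk}(t)=g\zeta/(1+g\zeta)$, where
\[
g=\frac{\gamma_k\|\mathbf x_k\|^2}{Nt},\qquad
\zeta=\frac{Nt\,\mathbf x_k(\mathbf W+Nt\Id)^{-1}\mathbf x_k^H}{\|\mathbf x_k\|^2}
\in[0,1]
\]
are independent. Jensen's inequality gives $a_k\le\E[g/(1+g)]\le p_k$. Applying
this bound to the matrix without row $k$, we find
\[
\E\zeta=1-\frac1N\E\tr[\mathbf W(\mathbf W+Nt\Id)^{-1}]\ge1-\frac{\df_t(\R)}N .
\]
Also, $P_{kk}\ge\zeta g/(1+g)$ and
$\E[g/(1+g)]\ge(1+\E g^{-1})^{-1}\ge p_k(1-1/N)$. Therefore
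\begin{equation}\label{eq:ak}
1-\frac{\df_t(\R)+1}N\le\frac{a_k}{p_k}\le1 .
\end{equation}

Use the coordinates $x_k=\log(\gamma_k+t)$, for which
$\partial_{x_l}=p_l^{-1}\partial_{h_l}$. By Lemma~\ref{lem:hw}, it suffices to
compare two diagonal matrices. Along the segment joining their coordinate
vectors, $p_k$ is bounded by the larger of its two endpoint values, which we
call $\bar p_k$. We have $\sum_k\bar p_k\le2D\le N/4$ and $\|\bar p\|^2\le2D$.

By \eqref{eq:Jt}--\eqref{eq:ak}, the average Jacobian along the segment is
$\Id+\mathbf F$, where entrywise
\[
|\mathbf F|\le\epsilon\Id+u\one^T,\qquad
\epsilon=\frac{CD}N,\qquad u=\frac CN\,\bar p .
\]
Here $\|u\|\|\one\|\le C\sqrt{MD}/N$, which gives the upper bound. For the lower
bound, choose $\theta$ so small that $\epsilon+\one^Tu\le1/2$. Then
\[
\|\mathbf F^n\|_\op\le\|(\epsilon\Id+u\one^T)^n\|_\op
\le\epsilon^n+n2^{1-n}\|u\|\|\one\| .
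\]
Summing the Neumann series gives
$\|(\Id+\mathbf F)^{-1}\|_\op\le1+C\sqrt{MD}/N$, as required.

\section{Derivation of the resolution bounds}\label{app:res}

\subsection{Proof of Theorem \ref{th:res}(a)}

The bounds on the mean follow from Theorems~\ref{th:dist} and
\ref{th:under}(c). Let $\Sg_j$ be the covariance operator of $\A_j$ on the real
space of Hermitian matrices, and let $\boldsymbol\Delta=\E(\A_1-\A_2)$. From
\eqref{eq:corr},
\[
\Var(M\tilde d_{M,t})
=2\langle\boldsymbol\Delta,(\Sg_1+\Sg_2)\boldsymbol\Delta\rangle
+\|\Sg_1+\Sg_2\|_{\mathrm{HS}}^2 .
\]
Lemma~\ref{lem:var} gives $\|\Sg_j\|_\op\le C/N$. When $t=0$, this follows by
letting $\tau\downarrow0$. The first term is therefore at most $C\rho_t^2/N$.

For the second term, fix $j$, drop it from the notation and put
$x_k=\log(\gamma_k+t)$. We have
$A_{kl}-\E A_{kl}=-\int_t^\infty(Q_{kl}-\E Q_{kl})\,d\tau$. By
Lemma~\ref{lem:var} and Minkowski's inequality,
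\begin{equation}\label{eq:entry}
\Var A_{kl}\le\frac CN\,\gamma_k\gamma_l
\Big(\int_t^\infty\frac{d\tau}{(\gamma_k+\tau)(\gamma_l+\tau)}\Big)^2
=\frac CN\,p_kp_l\Big(\frac{(x_k-x_l)/2}{\sinh((x_k-x_l)/2)}\Big)^2,
\end{equation}
where the last ratio is read as one when $x_k=x_l$.

By phase invariance, the real and imaginary parts of the entries above the
diagonal are uncorrelated with one another and with the diagonal entries. If
$\Sg^d$ is the covariance matrix of the diagonal entries, then
\[
\|\Sg\|_{\mathrm{HS}}^2=\|\Sg^d\|^2+\sum_{k\ne l}(\Var A_{kl})^2 .
\]
By \eqref{eq:entry}, the sum is at most
\[
\frac C{N^2}\sum_{i,i'}m_im_{i'}e^{-|i-i'|}\le\frac C{N^2}\,\mathcal D_t(\R).
\]
Furthermore,
$\|\Sg^d\|^2\le\|\Sg^d\|_\op\tr\Sg^d\le CN^{-2}\sum_im_i$. A group containing
some $p_k\ge1/2$ satisfies $m_i\le4m_i^2$. At most two other groups are
nonempty, since their eigenvalues satisfy $t<\gamma_k+t<2t$, and for them
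$m_i\le1+m_i^2$. Hence $\|\Sg\|_{\mathrm{HS}}^2\le C\mathcal D_t(\R)/N^2$.

It remains to compare $\mathcal D_t(\R_2)$ with $\mathcal D$. Order both spectra,
use primes for $\R_2$, and put $\epsilon_k=x_k'-x_k$. The Hoffman--Wielandt
inequality gives $\sum_k\epsilon_k^2\le\rho_t^2$. The function $p=1-te^{-x}$ is
$1$-Lipschitz for $x\ge\log t$. If $|\epsilon_k|\le1$, the group of $k$ moves by
at most one, and $(p_k')^2\le2p_k^2+2\epsilon_k^2$. Otherwise
$(p_k')^2\le\epsilon_k^2$. Thus
\[
m_i'\le2(m_{i-1}+m_i+m_{i+1})+2\sum_{k\in\mathcal C_i'}\epsilon_k^2 .
\]
This gives $\mathcal D_t(\R_2)\le C(\mathcal D+\rho_t^4)$ and proves (a).

\subsection{Proof of Theorem \ref{th:res}(b)}

Let $a^2=c_0/(N\sqrt{\mathcal D})$, where $c_0\le1/(4\bar c)$ is a small
constant. Take independent random signs $\eta_i$ and $\varepsilon_k$, and define
\[
v_i=(\varepsilon_k\sqrt{p_k})_{k\in\mathcal C_i},\qquad
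\mathbf E=\bigoplus_i a\eta_iv_iv_i^T,\qquad
\R_2=\R_1^{1/2}(\Id+\mathbf E)\R_1^{1/2}.
\]
Since $a^2\|v_i\|^4\le a^2Mm_i\le c_0M/N\le1/4$, we have
$\R_1/2\preceq\R_2\preceq3\R_1/2$.

On the group $\mathcal C_i$, the block of $\R_2-\R_1$ has Frobenius norm
$a\sum_{k\in\mathcal C_i}\gamma_kp_k\ge ae^im_i$. The corresponding blocks of
$\R_1+t\Id$ and $\R_2+t\Id$ have operator norm at most $\frac32e^{i+1}$.
Hermitian matrices satisfy
\[
\|e^{\A}-e^{\mathbf B}\|\le
\max(\|e^{\A}\|_\op,\|e^{\mathbf B}\|_\op)\,\|\A-\mathbf B\|,
\]
and so $\rho_t^2\ge(2/(3e))^2a^2\sum_im_i^2$. The assumption
$t\le\|\R_1\|_\op$ gives $\sum_im_i^2\ge1/16$. Hence
$\rho_t^2\ge\sqrt{\mathcal D}/(CN)$ for every choice of signs.

The first sample has the same law under both hypotheses. For the second sample,
let $\chi^2$ be the chi-square divergence of the mixture over signs from the
null law. Gaussian integration gives, with an independent copy $\mathbf E'$ of
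$\mathbf E$,
\[
1+\chi^2=\E\det(\Id-\mathbf E\mathbf E')^{-2N}=\prod_i\E(1-y_i)^{-2N},
\qquad y_i=a^2\eta_i\eta_i'Z_i^2,
\]
where $Z_i=\sum_{k\in\mathcal C_i}p_k\varepsilon_k\varepsilon_k'$. We have
$\E y_i=0$ and $|y_i|\le1/4$. Using $-\log(1-y)\le y+y^2$ and
$e^z\le1+z+z^2e^{|z|}/2$, we obtain
\[
\E(1-y_i)^{-2N}\le1+CN^2a^4\,\E\big[Z_i^4e^{3Na^2Z_i^2}\big]
\le1+CN^2a^4m_i^2 .
\]
The last step holds for small $c_0$, because $Z_i$ is sub-Gaussian with variance
proxy $m_i$ and $Na^2m_i\le c_0$. Therefore $\chi^2\le e^{Cc_0^2}-1\le1$ for
small $c_0$. The total variation distance between the two laws is then at most
$1/2$, which proves (b).

\end{document}
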